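\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remm}{Remark}
\newenvironment{remark}{\begin{remm}\rm}{\hfill$\circ$\end{remm}}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\square$}

\title{\bf A short proof of the eigenvalue condition\\ for Marx generator design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a lossless Marx generator with $n$ identical storage branches and a
matched capacitive load. Galeani, Henrion, Jacquemard and Zaccarian proved that
if its parasitic capacitors solve a certain $n\times n$ eigenvalue assignment
problem, then all the energy of the equally charged storage capacitors reaches
the load in finite time. We give a short proof of this theorem. The loop
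equations are written in terms of transferred charges. Subtracting consecutive
equations shows that all the charges are equal after half a fundamental period,
and adding the equations gives their common value. The same computation shows
that the eigenvalue condition is also necessary for transfer at that time, and
characterizes the designs achieving transfer at any later time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Marx generator produces a high voltage pulse by charging several capacitors
in parallel and discharging them in series. In a compact generator the
discharge is modeled by an $LC$ ladder, whose capacitances to ground can retain
part of the energy meant for the load. The design problem is to tune these
capacitances so that, at some instant, the load holds all the energy.

The idea of doing so by placing the resonances of the ladder at even multiples
of its fundamental frequency comes from the work of Buchenauer
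\cite{Buchenauer}. Antoun \cite{Antoun} treated the tuning numerically with a
state-space model, and Zaccarian et al.\ \cite{PPC} recast it as the choice of
a diagonal feedback gain. (For these three works we rely on the account in
\cite{GHJZ} and on the abstract of \cite{PPC}.) Galeani, Henrion, Jacquemard
and Zaccarian \cite{GHJZ} then proved that every positive solution of a
structured eigenvalue assignment problem of size $n$, the number of stages,
gives complete energy transfer.

The proof in \cite[Section 5]{GHJZ}, the only complete one known to us, works
with a state matrix of size $3n+2$. This matrix is first scaled to
skew-symmetric form and then block diagonalized in an explicit basis, whose
invertibility has to be checked. Matrix factorizations and a Kronecker product
identify its spectrum. Finally, the initial state is split into three modal
parts, which are propagated and mapped back through both changes of coordinates.

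We retain the mechanism behind that proof: in half a period the fundamental
mode changes sign, while the even harmonics return to their initial values.
Related parity arguments appear in the multiple resonance networks of de~Queiroz
\cite{deQueiroz} and in Vaia's classification of perfectly transmitting
mass-spring chains \cite{Vaia}. Our unknowns are the charges of classical mesh
analysis, which are also used in \cite{Vaia}. The simplification comes from
looking only at their differences and at one weighted sum. The differences obey
an oscillator equation containing exactly the matrix whose spectrum is assigned,
and the sum obeys a scalar equation that does not involve the design. No
eigenvector has to be computed, and no change of basis has to be inverted.

This paper makes two contributions, both for the ideal circuit of \cite{GHJZ}:
A) a short self-contained proof of the main theorem of \cite{GHJZ}, for any
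number of stages and any choice of distinct even harmonics; B) a converse, not
stated in \cite{GHJZ}, which characterizes the designs with complete transfer.
Both results are stated in Section~\ref{sec:design} and proved in
Section~\ref{sec:proofs}, and A) does not depend on B).
Section~\ref{sec:conclusions} concludes.

\medskip\noindent
{\bf Notation}: We write $\sigma(A)$ for the set of eigenvalues of $A$, $I$ for
the identity matrix, and $e_n$ for the last vector of the canonical basis of
$\RR^n$. Section and theorem numbers of \cite{GHJZ} refer to its arXiv version.

\section{The design problem}
\label{sec:design}

\subsection{Circuit and problem statement}

Fix an integer $n\geq1$ and reals $c,\ell>0$. The circuit has nodes
$0,1,\ldots,n$, where node $0$ is the ground. For $k=1,\ldots,n$, branch $k$
joins nodes $k-1$ and $k$ through a \emph{storage capacitor} $c$ in series with
an inductor $\ell$, and a \emph{parasitic capacitor} $c_k$ joins node $k$ to the
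ground. Branch $n+1$ joins node $n$ to the ground through an inductor $n\ell$
in series with the \emph{load capacitor} $c/n$. The equations of the circuit
are given in Section~\ref{sec:model}.

\begin{problem}
\label{prob}
At $t=0$, let every storage capacitor have voltage $v_\circ$, and let all other
capacitor voltages and all currents be zero. Find $c_1,\ldots,c_n>0$ and $T>0$
such that, whatever the value of $v_\circ$, all currents and all storage and
parasitic voltages vanish at $t=T$.
\end{problem}

\subsection{Solution by eigenvalue assignment}

Define the tridiagonal matrix
\[
B:=\begin{bmatrix}
2&-1&&\\
-1&\ddots&\ddots&\\
&\ddots&2&-1\\
&&-1&\frac{n+1}{n}
\end{bmatrix}\in\RR^{n\times n},
\]
with $B=[2]$ when $n=1$. The following is Theorem~1 of \cite{GHJZ}.

\begin{theorem}
\label{th:design}
Let $\alpha_1,\ldots,\alpha_n$ be distinct positive even integers, and let
$F=\diag(f_1,\ldots,f_n)$ have positive diagonal entries and satisfy
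\begin{equation}
\label{eq:assign}
\sigma(BF)=\{\alpha_1^2-1,\ldots,\alpha_n^2-1\}.
\end{equation}
Then, for all $c,\ell>0$, Problem~\ref{prob} is solved by $c_k=c/f_k$,
$k=1,\ldots,n$, and $T=\pi\sqrt{\ell c}$. The load voltage at time $T$ is
$nv_\circ$.
\end{theorem}

\begin{remark}
The arXiv version of \cite{GHJZ} prints $T=\pi/\sqrt{\ell c}$. This is a
misprint: the proof there uses $\omega_0T=\pi$ with $\omega_0=1/\sqrt{\ell c}$,
which is the value above. By Theorem~\ref{th:converse}, the printed value fails
unless $1/(\ell c)$ is an odd integer.
\end{remark}

The next result describes all the solutions of Problem~\ref{prob}.

\begin{theorem}
\label{th:converse}
Let $c_1,\ldots,c_n,T>0$ and $F=\diag(c/c_1,\ldots,c/c_n)$. These values solve
Problem~\ref{prob} if and only if there are a positive odd integer $m$ and
distinct positive even integers $\alpha_1,\ldots,\alpha_n$ such that
\[
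T=m\pi\sqrt{\ell c},\qquad
\sigma(BF)=\{(\alpha_1/m)^2-1,\ldots,(\alpha_n/m)^2-1\}.
\]
\end{theorem}

In particular, complete transfer is impossible before time $\pi\sqrt{\ell c}$,
and the designs achieving it at that time are exactly those of
Theorem~\ref{th:design}.

\section{Circuit equations and proofs}
\label{sec:proofs}

We write the circuit equations in terms of charges (Section~\ref{sec:model}),
subtract and add them (Section~\ref{sec:lemma}), and read off
Theorem~\ref{th:design} (Section~\ref{sec:proof}). The converse is treated
separately in Section~\ref{sec:converse}.

\subsection{Circuit equations}
\label{sec:model}

Let $v_k$ and $u_k$ be the voltages of the $k$-th storage and parasitic
capacitors, with $u_0:=0$. Let $v_L$ be the load voltage, and let $i_k$ be the
current in branch $k$, directed away from the load. Kirchhoff's laws give,
for $k=1,\ldots,n$,
\begin{align}
c\,\dot v_k&=i_k, &
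\tfrac{c}{n}\,\dot v_L&=-i_{n+1}, &
c_k\dot u_k&=i_{k+1}-i_k, \label{eq:cap}\\
\ell\,\tfrac{d}{dt}i_k&=u_k-u_{k-1}-v_k, &
n\ell\,\tfrac{d}{dt}i_{n+1}&=v_L-u_n. \label{eq:ind}
\end{align}
This is the model of \cite[Section 5.1]{GHJZ}, where $u_k$, $v_L$ and $i_{n+1}$
are denoted by $v_{ck}$, $nv_{n+1}$ and $-i_L$.

Consider the response to the initial condition of Problem~\ref{prob}, and let
\[
q_k:=-\frac1c\int_0^t i_k(r)\,dr,\qquad k=1,\ldots,n+1,
\]
be the charge that has crossed branch $k$ toward the load, divided by $c$.
From now on all variables are functions of $\tau:=t/\sqrt{\ell c}$, and a prime
denotes $d/d\tau$. Thus $i_k=-\sqrt{c/\ell}\;q_k'$ and $q_k(0)=q_k'(0)=0$.
With $f_k=c/c_k$, integration of (\ref{eq:cap}) gives
\begin{equation}
\label{eq:volt}
v_k=v_\circ-q_k,\qquad v_L=nq_{n+1},\qquad u_k=f_k(q_k-q_{k+1}).
\end{equation}
Since $\ell\,\frac{d}{dt}i_k=-q_k''$, equations (\ref{eq:ind}) become
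\begin{equation}
\label{eq:loop}
\begin{aligned}
q_k''+q_k&=v_\circ+u_{k-1}-u_k,\qquad k=1,\ldots,n,\\
q_{n+1}''+q_{n+1}&=u_n/n.
\end{aligned}
\end{equation}

\subsection{Differences and sum of the charges}
\label{sec:lemma}

\begin{lemma}
\label{lem}
The vector $p\in\RR^n$ and the scalar $s$ defined by
\[
p_k:=q_k-q_{k+1},\qquad s:=q_1+\cdots+q_n+nq_{n+1}
\]
vanish at $\tau=0$, as do their first derivatives, and they satisfy
\begin{equation}
\label{eq:ps}
p''+(I+BF)\,p=v_\circ e_n,\qquad s''+s=nv_\circ .
\end{equation}
\end{lemma}

\begin{proof}
The initial values follow from those of the $q_k$. Subtracting consecutive
equations in (\ref{eq:loop}) gives
\begin{align*}
p_k''+p_k&=u_{k-1}-2u_k+u_{k+1},\qquad k<n,\\
p_n''+p_n&=v_\circ+u_{n-1}-\tfrac{n+1}{n}\,u_n .
\end{align*}
This reads $p''+p=v_\circ e_n-Bu$, where $u=(u_1,\ldots,u_n)^T$ equals $Fp$ by
(\ref{eq:volt}). For $s$, add the first $n$ equations in (\ref{eq:loop}) to $n$
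times the last one: all the $u_k$ cancel.
\end{proof}

\subsection{Proof of Theorem~\ref{th:design}}
\label{sec:proof}

By (\ref{eq:assign}), the matrix $I+BF$ has the $n$ distinct eigenvalues
$\alpha_j^2$. We can therefore write $e_n=w_1+\cdots+w_n$ with
$(I+BF)w_j=\alpha_j^2w_j$. The solution of (\ref{eq:ps}) with zero initial
values is then
\begin{equation}
\label{eq:sol}
p(\tau)=v_\circ\sum_{j=1}^n\frac{1-\cos\alpha_j\tau}{\alpha_j^2}\,w_j,
\qquad s(\tau)=nv_\circ(1-\cos\tau).
\end{equation}
Take $\tau=\pi$, that is, $t=\pi\sqrt{\ell c}$. Since every $\alpha_j$ is even,
\[
p=p'=0,\qquad s=2nv_\circ,\qquad s'=0 .
\]
From $p=0$, all the $q_k$ are equal. Their common value is $s/(2n)=v_\circ$,
because the weights in $s$ add up to $2n$. Likewise, all the $q_k'$ equal
$s'/(2n)=0$. Hence all currents vanish, and (\ref{eq:volt}) gives $v_k=u_k=0$
for $k=1,\ldots,n$ and $v_L=nv_\circ$. \hfill$\square$

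\subsection{Proof of Theorem~\ref{th:converse}}
\label{sec:converse}

For sufficiency, repeat Section~\ref{sec:proof} with $\alpha_j/m$ in place of
$\alpha_j$ and $\tau=m\pi$ in place of $\tau=\pi$.

For necessity, take $v_\circ=1$ and set $\theta:=T/\sqrt{\ell c}$. Since the
storage and parasitic voltages vanish at $\tau=\theta$, (\ref{eq:volt}) gives
$q_1(\theta)=\cdots=q_{n+1}(\theta)=1$. Thus $p(\theta)=0$ and $s(\theta)=2n$.
By Lemma~\ref{lem}, $s=n(1-\cos\tau)$ for every design, so $\theta=m\pi$ for a
positive odd integer $m$.

We next recall the classical facts on tridiagonal matrices that we need. The
identity
\[
x^TBx=x_1^2+\sum_{k=1}^{n-1}(x_{k+1}-x_k)^2+\frac{x_n^2}{n}
\]
shows that $B$ is positive definite. Being similar to $F^{1/2}BF^{1/2}$, the
matrix $BF$ is diagonalizable with positive eigenvalues. Let $\lambda$ be one
of them and let $z$ be a real left eigenvector, so that $Bz=\lambda F^{-1}z$.
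Then $z_n\neq0$, since otherwise rows $n,n-1,\ldots,2$ of this equation would
give $z_{n-1}=\cdots=z_1=0$ in turn. Each left eigenspace is therefore a line,
as a larger one would contain a nonzero vector with $z_n=0$. So $BF$ has $n$
distinct eigenvalues.

Finally, put $a:=\sqrt{1+\lambda}$. By Lemma~\ref{lem}, $y:=z^Tp$ satisfies
$y''+a^2y=z_n$ and $y(0)=y'(0)=0$, whence $y=z_n(1-\cos a\tau)/a^2$. As
$y(m\pi)=0$ and $z_n\neq0$, the number $\alpha:=am$ is a positive even integer,
and $\lambda=(\alpha/m)^2-1$. Distinct eigenvalues give distinct values of
$\alpha$. \hfill$\square$

\section{Conclusion and perspectives}
\label{sec:conclusions}

The design theorem of \cite{GHJZ} follows from the two equations
(\ref{eq:ps}). Under the eigenvalue condition, the first makes the transferred
charges equal at time $\pi\sqrt{\ell c}$. The second, which holds for every
design, makes their common value the initial charge of a storage capacitor.

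Theorem~\ref{th:converse} shows that the only other designs with complete
transfer are slower ones. They do occur: for $n=1$, the choice $m=3$,
$\alpha_1=4$ gives $c_1=18c/7$, which is not covered by
Theorem~\ref{th:design}. We have not addressed the conjecture of \cite{GHJZ}
that (\ref{eq:assign}) has a real solution for every $n$. By
Theorem~\ref{th:converse}, any design achieving complete transfer at time
$\pi\sqrt{\ell c}$, however it is obtained, provides such a solution for some
choice of the even harmonics.

\begin{thebibliography}{9}

\bibitem{Antoun}
Antoun. Master's thesis, 2006. Cited as reference [1] in \cite{GHJZ}.

\bibitem{Buchenauer}
C.~J. Buchenauer. Optimizing compact Marx generator networks.
{\em IEEE Transactions on Plasma Science}, 38, 2010.

\bibitem{deQueiroz}
A.~C.~M. de~Queiroz. Multiple resonance networks.
{\em IEEE Transactions on Circuits and Systems I}, 49, 2002.

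\bibitem{GHJZ}
S.~Galeani, D.~Henrion, A.~Jacquemard and L.~Zaccarian. Design of Marx
generators as a structured eigenvalue assignment.
{\em Automatica}, 50(10):2709--2717, 2014. arXiv:1301.7741.

\bibitem{Vaia}
R.~Vaia. Dispersionless pulse transport in mass-spring chains: All possible
perfect Newton's cradles. arXiv:2008.01685, 2020.

\bibitem{PPC}
L.~Zaccarian, S.~Galeani, M.~Francaviglia, C.~T. Abdallah, E.~Schamiloglu and
C.~J. Buchenauer. A control theory approach on the design of a Marx generator
network. In {\em IEEE Pulsed Power Conference}, 2009.

\end{thebibliography}

\end{document}
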